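\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prob}{\mathcal{P}(\overline\Omega)}
\newcommand{\Err}{\tilde{\mathcal{E}}_\infty}
\newcommand{\hW}{\widehat W}
\newcommand{\hV}{\widehat V}
\newcommand{\hr}{\widehat\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Stability estimates for learning rough interaction potentials in nonlinear gradient flow equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

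\begin{document}
\maketitle

\begin{abstract}
The interaction potential of an aggregation-diffusion equation can be learned from an observed solution by minimizing a quadratic error functional. Carrillo, Estrada-Rodriguez, Mikol\'as and Tang proved that this functional controls the squared 2-Wasserstein distance between the observed and the learned dynamics, provided the learned potential has bounded second derivatives. For the diffusion $\Delta\rho^m$ with $m>1-1/d$, we prove the same estimate for potentials that are only H\"older of order $\beta>\beta_c$. Here $\beta_c=d(1-m)$ for $m<1$, $\beta_c=0$ for $1\le m\le2$, and $\beta_c=2(m-2)/(m-1)$ for $m>2$. The result holds on the torus, and on bounded convex domains if also $\beta\ge1$. It applies to weak solutions, with a constant that is uniform over all initial probability measures. In particular, for $m<3$ a bound on the size of the learned force is enough. Examples show that $\beta_c$ cannot be lowered and that the condition at the boundary cannot be dropped.
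\end{abstract}

\section{Introduction}
We study the stability, with respect to the potentials, of the gradient flow
\begin{equation}\label{pde}
\partial_t\rho=\nabla\cdot[\rho\nabla(H'(\rho)+V+W*\rho)] .
\end{equation}
The unknown $\rho_t$ is a probability density, $V$ is a confinement potential and $W$ is an interaction potential. The internal energy density is $H(r)=\kappa r^m/(m-1)$, or $\kappa r\log r$ if $m=1$, with $\kappa>0$. Such equations describe swarms, cell populations and other systems in which local repulsion competes with nonlocal forces.

In applications $W$ is unknown and has to be inferred from $\rho$. The variational approach of \cite{BFHM,LL,CEMT} selects an estimator $\hW$ by minimizing an error functional $\Err$, the mean square mismatch of the interaction forces along the data. The main theoretical result of Carrillo, Estrada-Rodriguez, Mikol\'as and Tang \cite[Propositions 2.1 and 3.8]{CEMT} justifies this choice. If $\hr$ is the solution generated by $(\hW,\hV)$, then
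\begin{equation}\label{old}
d_2^2(\rho_t,\hr_t)\le C\Big(\Err(\hW)+\int_0^t\|\nabla V-\nabla\hV\|_{L^2(\rho_s)}^2\dd s+d_2^2(\rho_0,\hr_0)\Big).
\end{equation}
For nonlinear diffusion this is proved for smooth solutions in a convex domain, and $C$ grows exponentially with $\|\nabla^2\hW\|_\infty^2$. The minimization gives no control of this quantity. It is infinite for the Morse potential and for the piecewise constant dictionary of \cite[Example 1]{CEMT}. We ask how much regularity of $\hW$ the estimate really needs.

The closest later work is that of Carrillo, Gwiazda and Skrzeczkowski \cite{CGS}. They extend \eqref{old} to displacement semiconvex energies and, abstractly, to equations already known to generate a Lipschitz semigroup. Their application to \eqref{pde} again assumes bounded Hessians \cite[Theorem 1.13]{CGS}. For Newtonian and Bessel potentials, stability with an Osgood modulus is proved in \cite{CLM,LM}; see also \cite{Craig}. Those arguments still use two derivatives of $W$, in the sense of singular integrals. For linear diffusion much rougher kernels can be treated: see \cite{CJM,CSS} for well-posedness and \cite{HRW,JNS} for stability with respect to the initial datum. Our main interest is therefore $m\neq1$.

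We show that \eqref{old} holds with a constant that depends on $\hW$ only through a H\"older norm of order $\beta>\beta_c$, where
\begin{equation}\label{betac}
\beta_c=\begin{cases}d(1-m),&1-\frac1d<m<1,\\ 0,&1\le m\le2,\\[1mm] \dfrac{2(m-2)}{m-1},&m>2.\end{cases}
\end{equation}
If there is a boundary we also need $\beta\ge1$. Since $\beta_c<2$, this weakens the hypothesis of \cite{CEMT} for every $m>1-1/d$. For $m<3$ it allows every bounded measurable force $\nabla\hW$. For $1\le m\le2$ on the torus it allows every H\"older continuous potential, so the force may be a distribution. No sign, symmetry or convexity is imposed on $\hW$, and the constant does not depend on the solutions. We also prove that the threshold is optimal. Below it, for $m>2$, the error functional does not control any power of the distance.

The free energy need not be displacement semiconvex in this range. We bound its Wasserstein Hessian only along trajectories, after integration in time. At each frequency of $\hW$ we split the density into a part of small mass and a part on which the diffusion is effective. Three tools are borrowed. The Hessian is computed by the Eulerian calculus of Otto and Westdickenberg \cite{Otto,OW}. The splitting, and the regularity beyond one derivative, adapt the velocity averaging method of \cite{LPT,TT,Gess}; we include the drift through a commutator as in \cite{DL}. The passage from a Lipschitz semigroup to the error functional is the semigroup error formula \cite{Bressan}, which was applied to Wasserstein distances in \cite[Theorem 1.6]{CGS}.

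Section \ref{sec:setting} fixes the setting and states the main theorem. Section \ref{sec:stab} proves it and derives an error bound for piecewise constant kernels. Section \ref{sec:ex} contains the examples, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{The variational approach with rough potentials}\label{sec:setting}

\subsection{Notation}
We work in one of two settings. In the \emph{periodic case}, $\Omega=\R^d/(R\mathbb Z)^d$ and all functions are periodic. In the \emph{no-flux case}, $\Omega\subset\R^d$ is open, bounded and convex, with smooth boundary and outer normal $\nu$. Potentials are then defined on $\R^d$, and densities are extended by zero in convolutions and in the norm $\|\cdot\|_{BV}$. By the trace theorem, $\|g\|_{BV}\le C\|g\|_{\W^{1,1}(\Omega)}$.

We write $d_2$ for the 2-Wasserstein distance on the probability measures $\Prob$, and put
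\[
P(r)=\kappa r^m,\qquad q=m-1+\tfrac1d .
\]
The space $\W^{\beta,\infty}$, with norm $\|\cdot\|_{\beta,\infty}$, is $L^\infty$ for $\beta=0$, $C_b^{0,\beta}$ for $0<\beta\le1$, and $C_b^{1,\beta-1}$ for $1<\beta\le2$. Thus $\beta=1$ means a bounded force, and $\beta=2$ is the class of \cite{CEMT}.

Let $\lambda_j=2^j$. Let $(\varphi_j)_{j\ge0}$ be the even kernels of an inhomogeneous Littlewood--Paley decomposition, and set $\tilde\varphi_j=\varphi_{j-1}+\varphi_j+\varphi_{j+1}$ with $\varphi_{-1}=0$. Then $\tilde\varphi_j*\varphi_j=\varphi_j$ and $\|\varphi_j*U\|_\infty\le C\lambda_j^{-\beta}\|U\|_{\beta,\infty}$; see \cite[Chapter 2]{BCD}. Hence, for $\beta>0$ and $u\in L^1$,
\begin{align}
\|\nabla^2(U*u)\|_\infty&\le C\|U\|_{\beta,\infty}\sum_j\lambda_j^{2-\beta}\|\varphi_j*u\|_1,\label{LP1}\\
\Big|\int u\,(U*u)\Big|&\le C\|U\|_{\beta,\infty}\sum_j\lambda_j^{-\beta}\|\tilde\varphi_j*u\|_1^2.\label{LP2}
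\end{align}

\begin{definition}\label{def:sol}
A curve $\rho\in C([0,T],\Prob)$ is a \emph{solution with drift} $b$ if the following hold. For a.e.\ $t$, $\rho_t$ has a density with $P(\rho_t)\in\W^{1,1}(\Omega)$ and $\nabla P(\rho_t)=\rho_t\xi_t$. The function $\|\xi_t\|_{L^2(\rho_t)}+\|b_t\|_{L^2(\rho_t)}$ is integrable on $(\tau,T)$ for each $\tau>0$. Finally,
\[
\int_0^T\!\!\int_\Omega\big(\partial_t\zeta-(\xi+b)\cdot\nabla\zeta\big)\rho\dd x\dd t=0\qquad\text{for all }\zeta\in C_c^\infty((0,T)\times\overline\Omega).
\]
Given $W\in L^\infty$ and $V\in\W^{1,\infty}$, it is a \emph{solution for} $(W,V)$ if $W*\rho\in L^1(0,T;\W^{1,\infty})$ and $b=\nabla(V+W*\rho)$.
\end{definition}

\subsection{The error functional}
Given a solution $\rho$ for $(W,V)$, the error functional is
\[
\Err(\hW)=\frac1T\int_0^T\!\!\int_\Omega\big|\nabla(\hW*\rho_t)-\nabla(W*\rho_t)\big|^2\rho_t\dd x\dd t .
\]
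Up to a constant independent of $\hW$, it can be expressed without knowing $W$ \cite[Section 2.2]{CEMT}.

\begin{assumption}\label{ass}
We have $m>1-1/d$ and $\beta_c<\beta\le2$. In the no-flux case, also $\beta\ge1$.
\end{assumption}

Fix $B>0$, and call a pair $(W,V)$ \emph{admissible} if $\|W\|_{\beta,\infty}+\|V\|_{2,\infty}\le B$. Unless stated otherwise, constants depend only on $d,m,\kappa,\Omega,\beta$ and $B$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $(\hW,\hV)$ be admissible.
\begin{enumerate}
\item[(i)] For every initial datum in $\Prob$ and every $T>0$ there is a solution for $(\hW,\hV)$.
\item[(ii)] Let $\hr$ be any solution for $(\hW,\hV)$. Let $\rho$ be a solution for any pair $(W,V)$, with $\hW*\rho\in L^1(0,T;\W^{1,\infty})$. Then, for $t\in[0,T]$,
\begin{equation}\label{new}
d_2(\rho_t,\hr_t)\le Ce^{Ct}\Big(d_2(\rho_0,\hr_0)+\int_0^t\big\|\nabla\big((W-\hW)*\rho_s+V-\hV\big)\big\|_{L^2(\rho_s)}\dd s\Big).
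\end{equation}
In particular,
\begin{equation}\label{new2}
d_2^2(\rho_t,\hr_t)\le Ce^{Ct}\Big(tT\,\Err(\hW)+t\int_0^t\|\nabla V-\nabla\hV\|_{L^2(\rho_s)}^2\dd s+d_2^2(\rho_0,\hr_0)\Big).
\end{equation}
\end{enumerate}
The condition on $\hW*\rho$ is automatic if $\beta\ge1$ or if $(W,V)\in\W^{\beta,\infty}\times\W^{2,\infty}$.
\end{theorem}

\begin{remark}
Part (ii) also applies to solutions in $\R^d$ that stay supported in a fixed ball, with $C$ depending on its radius. One cuts off the potentials outside a larger ball and passes to a large torus. The proof uses the Lipschitz bounds on the convolutions only near the supports.
\end{remark}

\section{Stability estimates}\label{sec:stab}
We first treat smooth potentials by the classical argument. We then obtain bounds that depend only on $B$, and finally remove the smoothness.

\subsection{Smooth potentials}
Let $W,V$ be smooth with bounded derivatives of all orders. Consider
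\begin{equation}\label{reg}
\partial_t\rho=\nabla\cdot F,\qquad F=\nabla P(\rho)+\delta\nabla\rho+\rho b,\qquad b=\nabla V+\nabla W*\rho .
\end{equation}
In the periodic case we take $\delta=0$. In the no-flux case we impose $F\cdot\nu=0$ and take $\delta\in(0,1]$, because otherwise the drift could open a vacuum at the boundary.

A solution starting from a smooth positive probability density on $\overline\Omega$ stays between positive constants on bounded time intervals. On the torus this is the maximum principle. In the no-flux case, $p=H'(\rho)+\delta\log\rho$ satisfies
\[
\partial_tp=(P'(\rho)+\delta)(\Delta p+\nabla\cdot b)+\nabla p\cdot(\nabla p+b),\qquad\partial_\nu p=-b\cdot\nu,
\]
and $P'(\rho)\le C(1+|p|)$. Choose a smooth $w$ with $\partial_\nu w>\|b\|_\infty$. The maxima of $\pm p-w$ are interior, so $\|p_t\|_\infty$ grows at most exponentially.

The problem is thus uniformly parabolic, with a smoothing nonlocal term, and classical theory applies \cite{LSU,Amann}. There is a unique global classical solution, which we call a \emph{regular solution}. If the initial datum depends smoothly on a parameter $s$, the solution is smooth in $(s,t,x)$ for $t>0$, and $\rho$, $\partial_s\rho$ are continuous up to $t=0$. We write $S_t$ for the solution map.

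The next lemma is essentially the known estimate \cite{Otto,CEMT,CGS}. We will need it only on short time intervals, where its constant tends to one.

\begin{lemma}\label{lem:classical}
Let $W,V$ be as above and $L=\|\nabla^2V\|_\infty+2\|\nabla^2W\|_\infty$. Let $\sigma$ be a regular solution, or a solution for $(W,V)$, in which case we set $\delta=0$. If $\rho$ is a solution with drift $\nabla V+\nabla W*\rho+f$, then
\[
d_2(\rho_t,\sigma_t)\le e^{Lt}\Big(d_2(\rho_0,\sigma_0)+\sqrt{2d\delta t}+\int_0^t\|f_s\|_{L^2(\rho_s)}\dd s\Big).
\]
Moreover, $S_t$ is $e^{Lt}$-Lipschitz for $d_2$.
\end{lemma}

The proof is in Appendix \ref{app:classical}. By density, $S_t$ extends to a semigroup on $\Prob$.

\subsection{Estimates independent of the Hessian}
For a regular solution, a time interval $I$ and a level $v>0$, put
\[
D_v=\int_I\int_{\{v<\rho_t<2v\}}\rho^{m-2}|\nabla\rho|^2\dd x\dd t,\qquad A_v=\int_I|\{\rho_t>v\}|\dd t .
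\]
To the frequency $\lambda_j$ we attach the two levels
\[
\eps_j=\lambda_j^{\beta_c-2},\qquad M_j=\lambda_j^d .
\]
By \eqref{betac}, $\eps_j^{2-m}\le\lambda_j^{\beta_c}$ and $M_j^{1-m}\le\lambda_j^{\beta_c}$. Therefore
\begin{equation}\label{key}
v^{1-m}\min(v,1)\le C\lambda_j^{\beta_c}\qquad\text{for }\eps_j/4\le v\le2M_j .
\end{equation}
Choose a smooth $\psi_j:(0,\infty)\to[0,1]$, equal to one on $[\eps_j,M_j]$, supported in $[\eps_j/2,2M_j]$, with $|v\psi_j'(v)|\le C$. Define
\[
\rho_j^\sharp=\int_0^\rho\psi_j(v)\dd v,\qquad\rho_j^\flat=\rho-\rho_j^\sharp,\qquad J_j(t)=\int_{\{\eps_j/2\le\rho_t\le2M_j\}}\frac{|\nabla\rho_t|^2}{\rho_t}\dd x .
\]
Both parts of $\rho$ are nonnegative.

\begin{proposition}\label{prop:reg}
Under Assumption \ref{ass} there is a constant $\tau_*\in(0,1]$ with the following property. Every regular solution with smooth admissible potentials satisfies, on every interval $I$ of length $\tau_*$,
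\begin{gather}
D_v\le C\min(v,1)\quad(v>0),\qquad A_v\le Cv^{-m-2/d}\quad(v\ge1),\label{levels}\\
\int_I\big(\lambda_j^2\|\rho_j^\flat\|_1+J_j\big)\dd t\le C(1+j)\lambda_j^{\beta_c}\quad(j\ge0),\label{split}\\
\int_I\|\nabla^2(U*\rho_t)\|_\infty\dd t\le C\|U\|_{\beta,\infty}\quad(U\in\W^{\beta,\infty}).\label{hess}
\end{gather}
If $1<m<3$, then also
\begin{equation}\label{BV}
\int_I\|\rho_t\|_{BV}^2\dd t\le C.
\end{equation}
\end{proposition}

These bounds do not depend on the initial datum or on $\delta$. They control the Hessian of the free energy along the flow, which gives the central estimate.

\begin{proposition}\label{prop:lip}
Under Assumption \ref{ass}, for smooth admissible potentials,
\[
d_2(S_t\mu^0,S_t\mu^1)\le Ce^{Ct}d_2(\mu^0,\mu^1)\qquad\text{for all }\mu^0,\mu^1\in\Prob,\ t\ge0 .
\]
\end{proposition}

The two propositions are proved in Appendices \ref{app:reg} and \ref{app:lip}.

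\subsection{Rough potentials}
\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is proved in Appendix \ref{app:exist}. The solution constructed there inherits \eqref{hess} and \eqref{BV}.

For (ii), let $(\hW^\eta,\hV^\eta)$ be standard mollifications of $(\hW,\hV)$. This pair is admissible. Let $S_t$ be its semigroup and $L_\eta$ its constant in Lemma \ref{lem:classical}. Set
\[
f^\eta=\nabla\big((W-\hW^\eta)*\rho+V-\hV^\eta\big),\qquad\widehat f^\eta=\nabla\big((\hW-\hW^\eta)*\hr+\hV-\hV^\eta\big).
\]
Let $h=t/n$ and $t_i=ih$. Apply Lemma \ref{lem:classical} on $[t_i,t_{i+1}]$ to regular solutions whose initial data tend to $\rho_{t_i}$. This gives
\[
d_2(\rho_{t_{i+1}},S_h\rho_{t_i})\le e^{L_\eta h}\Big(\sqrt{2d\delta h}+\int_{t_i}^{t_{i+1}}\|f_s^\eta\|_{L^2(\rho_s)}\dd s\Big).
\]
By the triangle inequality and Proposition \ref{prop:lip},
\[
d_2(\rho_t,S_t\rho_0)\le\sum_{i=0}^{n-1}d_2\big(S_{t-t_{i+1}}\rho_{t_{i+1}},S_{t-t_{i+1}}S_h\rho_{t_i}\big)\le Ce^{Ct}\sum_{i=0}^{n-1}d_2(\rho_{t_{i+1}},S_h\rho_{t_i}).
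\]
The same holds for $\hr$. Using Proposition \ref{prop:lip} also for $d_2(S_t\rho_0,S_t\hr_0)$, we obtain
\[
d_2(\rho_t,\hr_t)\le Ce^{Ct}e^{L_\eta h}\Big(d_2(\rho_0,\hr_0)+2n\sqrt{2d\delta h}+\int_0^t\big(\|f_s^\eta\|_{L^2(\rho_s)}+\|\widehat f_s^\eta\|_{L^2(\hr_s)}\big)\dd s\Big).
\]
Let $\delta\to0$ and then $n\to\infty$, so that $L_\eta$ disappears. Finally let $\eta\to0$. The field $\nabla\hW^\eta*\rho_s$ is a mollification of $\nabla(\hW*\rho_s)$. It converges a.e.\ and is bounded by $\|\nabla(\hW*\rho_s)\|_\infty$, which is integrable in $s$. The same is true for $\hr$, and both curves have densities at a.e.\ time. Dominated convergence gives \eqref{new}, and the Cauchy--Schwarz inequality gives \eqref{new2}.

The last assertion is clear if $\beta\ge1$. If $(W,V)\in\W^{\beta,\infty}\times\W^{2,\infty}$, apply \eqref{new} with $(W,V)$ in both roles. It shows that $\rho$ is the solution constructed in (i), so \eqref{hess} applies with $U=\hW$.
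\end{proof}

\subsection{Error bounds for piecewise constant kernels}
Consider the no-flux case and let $R=\operatorname{diam}\Omega$. For a radial potential $\Psi(|x|)$ only the profile on $[0,R]$ matters. We normalize $\Psi(0)=0$ and take $\Psi$ constant beyond $R$. Let $\mathcal H_n$ be the set of such potentials whose kernel $\Psi'$ is bounded by $K$ and constant on each of $n$ equal subintervals of $[0,R]$. This is the piecewise constant dictionary of \cite[Example 1]{CEMT}, with a bound on the coefficients.

\begin{corollary}
Let $1<m<3$, $V\in\W^{2,\infty}$, and $W(x)=\Phi(|x|)$ with $\Phi$ any $K$-Lipschitz profile. Let $\rho$ be a solution for $(W,V)$. Suppose that $\hW\in\mathcal H_n$ satisfies $\Err(\hW)\le\min_{\mathcal H_n}\Err+\eta$. Then the solution $\hr$ for $(\hW,V)$ with $\hr_0=\rho_0$ satisfies
\[
\sup_{t\le T}d_2(\rho_t,\hr_t)\le C\big(n^{-1}+\sqrt\eta\big),
\]
where $C$ depends only on $d,m,\kappa,\Omega,T,K$ and $\|V\|_{2,\infty}$.
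\end{corollary}

\begin{proof}
Let $W_n\in\mathcal H_n$ be given by the piecewise linear interpolant of $\Phi$. Then $\|W-W_n\|_\infty\le KR/n$, so $\|\nabla((W-W_n)*\rho_t)\|_\infty\le KRn^{-1}\|\rho_t\|_{BV}$. As in the preceding proof, $\rho$ is the solution constructed in (i), so it satisfies \eqref{BV}. Hence $\Err(W_n)\le Cn^{-2}$. Now apply \eqref{new2} with $\beta=1$.
\end{proof}

The learned dynamics thus converge at first order even when the true kernel is only bounded and measurable.

\section{Examples}\label{sec:ex}
We now show that the conditions on $\beta$ are needed. All potentials below are smooth, and the interaction potentials are even.

\begin{theorem}\label{sharp}
Let $T>0$. In (a) and (b), let $\Omega=\R^d/\mathbb Z^d$.
\begin{enumerate}
\item[(a)] Suppose that $m>2$ and $0\le\beta<\beta_c$, or that $1\le m\le2$ and $\beta=0$. There are $c,\gamma>0$ and, for large odd $k$, pairs $(\hW_k,V_k)$ bounded in $\W^{\beta,\infty}\times\W^{2,\infty}$ with the following property. The solutions $\rho$ for $(0,V_k)$ and $\hr$ for $(\hW_k,V_k)$, with a suitable common smooth positive initial datum, satisfy
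\[
\Err(\hW_k)\le e^{-ck^\gamma},\qquad\sup_{t\le T}d_2(\rho_t,\hr_t)\ge ck^{-3}.
\]
For $d=1$ the same holds in the no-flux case $\Omega=(0,1)$.
\item[(b)] Suppose that $\max\{1-\frac1d,\frac d{d+2}\}<m<1$ and $0\le\beta<\beta_c$. For $V=0$ and some family of potentials $W$ bounded in $\W^{\beta,\infty}$, the $d_2$-Lipschitz constants of the maps $\rho_0\mapsto\rho_t$, $t\le T$, are unbounded.
\item[(c)] Suppose that $\Omega=(0,1)$, $m>1$ and $0\le\beta<1$. Then the conclusion of (b) holds for some fixed smooth $V$.
\end{enumerate}
\end{theorem}

The restriction $m>d/(d+2)$ matters only for $d=1$, and is also made in \cite{CEMT}. The three examples below prove the three parts.

\subsection{Periodic examples}
\paragraph{Example 1 (An unstable region of low density).}
If $m>2$, put $\eps=k^{-\beta/(m-2)}$ and $\gamma=2(1-\beta/\beta_c)$. Otherwise put $\eps=1$ and $\gamma=2$. In both cases
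\[
\eps^{m-2}=k^{-\beta},\qquad k^2\eps^{m-1}=k^\gamma,\qquad k^{-2}\le\eps\le1 .
\]
Let $\zeta(x_1)\ge0$ be smooth, even, $\frac12$-periodic and not identically zero, and let it vanish on $\Pi=\{|x_1|<1/8\}$. Define $\bar\rho$ by $H'(\bar\rho)=H'(\eps)+\theta\zeta$, with $\theta\ge0$ chosen so that $\int\bar\rho=1$. If $\eps=1$ then $\theta=0$. Otherwise $\bar\rho\ge c(\theta\zeta)^{1/(m-1)}$, so $\theta$ is bounded uniformly in $k$. Set
\[
V_k=-\theta\zeta,\qquad\hW_k=-\Lambda\eps^{m-2}\cos(2\pi kx_1),
\]
where $\Lambda$ is a large constant independent of $k$. These pairs are bounded as required.

For a density $\sigma$, write $z(\sigma)=\int e^{2\pi ikx_1}\sigma\dd x=|z|e^{i\alpha}$ and $y=\sqrt\Lambda\,|z|/\eps$. Then
\[
\nabla\hW_k*\sigma=2\pi k\sqrt\Lambda\,\eps^{m-1}y\,\sin(2\pi kx_1-\alpha)\,e_1 .
\]
Since $k$ is odd, $z(\bar\rho)=0$, and $\bar\rho$ is stationary for both equations. Let $H(r|s)=H(r)-H(s)-H'(s)(r-s)$. The free energy of $\bar\rho$ minus that of $\sigma$, for the pair $(\hW_k,V_k)$, equals
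\[
g(\sigma)=\tfrac12\eps^my^2-\int H(\sigma|\bar\rho)\dd x .
\]
Hence $\frac{\mathrm d}{\mathrm dt}g(\hr_t)=\int|w|^2\hr_t$, where $w=\nabla(H'(\hr_t)+V_k+\hW_k*\hr_t)$.

Suppose that $\sigma=\hr_t$ satisfies $g(\sigma)\ge0$ and $y\le y_0\le1$. By homogeneity, $\int_\Pi H(\sigma/\eps\,|\,1)\le y^2/2$. We have $|r-1|\le C(H(r|1)^{1/2}+H(r|1))$ and $P(r)-P(s)=P'(s)(r-s)+(m-1)H(r|s)$. It follows that
\[
\int_\Pi|\sigma-\eps|\le C\eps y,\qquad\int_\Pi|P(\sigma)-P(\eps)|\le C\eps^my,
\]
with $C$ independent of $k$ and $\Lambda$. Fix a nonzero even $\chi\in C_c^\infty(-\frac18,\frac18)$ with $0\le\chi\le1$, and let $X=\chi(x_1)\sin(2\pi kx_1-\alpha)e_1$. For large $k$,
\begin{align*}
\int w\cdot X\,\sigma&=-\int(P(\sigma)-P(\eps))\nabla\cdot X+2\pi k\sqrt\Lambda\,\eps^{m-1}y\int\sigma\chi\sin^2(2\pi kx_1-\alpha)\\
&\ge k\eps^my\big(\sqrt\Lambda(c-Cy_0)-C\big)\ge k\eps^my,
\end{align*}
once $y_0$ is small and $\Lambda$ is large. Since $\int|X|^2\sigma\le C\eps$, the Cauchy--Schwarz inequality gives
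\begin{equation}\label{growth}
\frac{\mathrm d}{\mathrm dt}g(\hr_t)\ge ck^2\eps^{2m-1}y^2\ge c_1k^\gamma g(\hr_t).
\end{equation}

Take $\eta=e^{-c_1k^\gamma T/2}$ and
\[
\rho_0=\hr_0=\bar\rho+\frac{\eta\eps}{2\pi k}\,\partial_1\big(\chi(x_1)\sin(2\pi kx_1)\big).
\]
This density is positive for large $k$. An integration by parts gives $|z(\rho_0)|\ge c\eta\eps$. Hence $g(\rho_0)\ge(c\Lambda-C)\eps^m\eta^2\ge\eps^m\eta^2$ for large $\Lambda$, and $g(\hr_t)$ stays positive. If $y\le y_0$ on all of $[0,T]$, then \eqref{growth} gives $g(\hr_T)\ge\eps^m$, contradicting $g\le\eps^my^2/2$. So $|z(\hr_t)|\ge c\eps$ at some time $t\le T$. At that time $d_2(\hr_t,\bar\rho)\ge c\eps/k\ge ck^{-3}$.

On the other hand, Lemma \ref{lem:classical} with $W=0$ gives $d_2^2(\rho_t,\bar\rho)\le C_T\|\rho_0-\bar\rho\|_1\le C_T\eta$ on $[0,T]$. Thus $\Err(\hW_k)\le Ck^2\sup_t|z(\rho_t)|^2\le C_Tk^4\eta$, and (a) follows on the torus. For $d=1$ both solutions are even, so their fluxes vanish at the integers. They therefore solve the no-flux problem on $(0,1)$, where $d_2$ can only be larger.\qed

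\paragraph{Example 2 (Fast diffusion and concentrated data).}
Here $\beta_c=d(1-m)$ is the homogeneity at which diffusion and interaction scale alike, as in the fair-competition regime of \cite{CCH}. Let $w\in C_c^\infty(B_2)$ be even, with $w=-|x|^2/2$ on the unit ball. For small $\ell$, let $W$ be the periodization of $\ell^\beta w(x/\ell)$, and put $a=\ell^{\beta-2}$. Then $\|W\|_{\beta,\infty}\le C$ and $\|\nabla^2W\|_\infty\le Ca$.

Let $X_t=he^{at}e_1$. The measure $\mu_t^h=\frac12(\delta_{X_t}+\delta_{-X_t})$ solves the equation without diffusion as long as $2he^{at}\le\ell$. Let $\rho^h$ be the solution for $(W,0)$ starting from $\mu_0^h$, and let $y=d_2(\rho_t^h,\mu_t^h)$. By \eqref{deriv} and \eqref{ibp} below, and since $\operatorname{tr}\nabla\mathsf T\ge0$ there,
\[
yy'\le Cay^2+d\int P(\rho_t^h).
\]
Let $r(x)=\operatorname{dist}(x,\{\pm X_t\})$, so that $\int r^2\rho_t^h\le y^2$. By H\"older's inequality,
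\[
\int(\rho_t^h)^m\le2^m\Big(\int(1+r^2/y^2)^{-m/(1-m)}\Big)^{1-m}\le Cy^{\beta_c},
\]
because $2m/(1-m)>d$. Hence $(y^{2-\beta_c})'\le Cay^{2-\beta_c}+C$, and $y^{2-\beta_c}\le Cte^{Cat}$.

Fix $N$, let $t=N/a$, and take $h=0$ and $h=\ell e^{-N}/2$. As $\ell\to0$ we have $t\to0$ and $y\le C_N\ell^{(2-\beta)/(2-\beta_c)}=o(\ell)$. The distance between the two solutions therefore grows from $\ell e^{-N}/2$ to $\ell/2+o(\ell)$. Since $N$ is arbitrary, (b) follows.\qed

\subsection{An example with a boundary}
\paragraph{Example 3 (Mass piled against a wall).}
Define a probability density on $(0,1)$ by $H'(\bar\rho)=\theta(\frac14-x)_+$, with the appropriate $\theta>0$. Let $V$ be smooth, with $V'=\theta$ on $[0,\frac14]$ and $V'=0$ on $[\frac38,1]$. Let $w\in C_c^\infty(-2,2)$ satisfy $w(s)=-s$ on $[-1,1]$, and put $W_k(x)=k^{-\beta}w(k(|x|-\frac12))$. These potentials are bounded in $\W^{\beta,\infty}$. For large $k$ they vanish on $[-\frac14,\frac14]$, so $\bar\rho$ is stationary. For $|x-\frac12|\le1/k$,
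\[
G(x):=W_k'*\bar\rho(x)=\bar\rho(0)W_k(x)+\int_0^{3/k}W_k(x-y)\bar\rho'(y)\dd y .
\]
The integral is $O(k^{-1-\beta})$ and its derivative is $O(k^{-\beta})$. So $\dot X=-G(X)$ has a rest point at $\frac12+O(k^{-2})$, with expansion rate at least $ck^{1-\beta}$. Choose two distinct trajectories that stay within $1/(2k)$ of $\frac12$ on $[0,T]$. They satisfy
\[
|X_T^1-X_T^2|\ge e^{ck^{1-\beta}T}|X_0^1-X_0^2| .
\]

For small $r$, let $\omega_r=c_r(r^2-x^2)_+^{1/(m-1)}$ have mass one. Put $\rho_t^i=(1-\eta)\bar\rho+\eta\,\omega_r(\cdot-X_t^i)$. By monotone rearrangement, $d_2(\rho_t^1,\rho_t^2)=\sqrt\eta\,|X_t^1-X_t^2|$. The curve $\rho^i$ is a solution with drift $V'+W_k'*\rho^i+f$. Here $|f|\le C_k\eta$ on the support of $\bar\rho$, and $|f|\le C_k(r+\eta)+C_r\eta^{m-1}$ on the moving bump.

By Lemma \ref{lem:classical}, the solution for $(W_k,V)$ starting from $\rho_0^i$ stays within $\sqrt\eta\,(C_{k,T}\,r+o(1))$ of $\rho^i$ as $\eta\to0$. Let $\eta\to0$ and then $r\to0$. The Lipschitz constant at time $T$ is at least $e^{ck^{1-\beta}T}$, which proves (c).\qed

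\section{Conclusion and future work}\label{sec:concl}
With diffusion, the error functional controls the learned dynamics without any bound on the Hessian of the estimator, and \eqref{betac} gives the optimal H\"older exponent. We have not decided the borderline case $\beta=\beta_c$ for $m<1$ or $m>2$. We also do not treat rough potentials for $m=1-1/d$, where $q=0$, or for solutions in $\R^d$ with unbounded support. For the identification problem, the next step is to bound the discretization error of the functional, as in \cite[Section 4]{CEMT}, using only the regularity given by Proposition \ref{prop:reg}.

\appendix
\section{Proofs of the stability estimates}

\subsection{Proof of Lemma \ref{lem:classical}}\label{app:classical}
We use two standard facts. In the periodic case, optimal plans are lifted to $\R^d$.

First, suppose that $\rho,\sigma$ solve continuity equations with velocities $v,w$, and that $\|v_t\|_{L^2(\rho_t)}+\|w_t\|_{L^2(\sigma_t)}$ is locally integrable. Then $y=d_2(\rho_t,\sigma_t)$ is locally absolutely continuous, and for a.e.\ $t$
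\begin{equation}\label{deriv}
yy'\le\int(v_t(x)-w_t(x'))\cdot(x-x')\dd\gamma_t(x,x'),
\end{equation}
where $\gamma_t$ is an optimal plan \cite[Theorems 8.3.1, 8.4.7 and Lemma 4.3.4]{AGS}.

Second, if $\rho_t$ has a density, then $\gamma_t$ is induced by the gradient $\mathsf T$ of a convex function. If $\sigma_t$ also has a density, then $\rho_t=\sigma_t(\mathsf T)\det\nabla\mathsf T$ holds $\rho_t$-a.e., with the a.e.\ derivative \cite{McCann,Cordero}.

In the periodic case $\mathsf T-x$ is periodic. In the no-flux case we may take $\mathsf T$ with values in $\overline\Omega$. Its mollifications $\mathsf T^\eta$ then satisfy $(\mathsf T^\eta-x)\cdot\nu\le0$ on $\partial\Omega$, by convexity. In both cases, integration by parts and Fatou's lemma give
\begin{equation}\label{ibp}
\int_\Omega\nabla g\cdot(\mathsf T-x)\le\int_\Omega g\,(d-\operatorname{tr}\nabla\mathsf T)\qquad\text{for }0\le g\in\W^{1,1}(\Omega).
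\end{equation}

Apply \eqref{ibp} to $P(\rho_t)$, and symmetrically to $P(\sigma_t)$. Use $\operatorname{tr}\nabla\mathsf T\ge d(\det\nabla\mathsf T)^{1/d}$. With $r=\rho_t(x)$ and $s=\sigma_t(x')$, the nonlinear diffusion contributes to \eqref{deriv} at most
\[
d\kappa\int(r^q-s^q)(r^{-1/d}-s^{-1/d})\dd\gamma_t\le0 .
\]
The term $\delta\nabla\sigma$ contributes at most $d\delta$, by \eqref{ibp}. The drifts contribute at most $Ly^2+\|f_t\|_{L^2(\rho_t)}y$. Integrating, and using continuity at $t=0$, gives the first claim.

For two regular solutions, the two $\delta$-terms have a nonpositive sum, by the same computation with $m=1$. This gives the second claim.\qed

\subsection{Proof of Proposition \ref{prop:reg}}\label{app:reg}
By translation in time we may take $I=[0,\tau]$. In Steps 1--4 we assume that
\begin{equation}\label{boot}
\tau\le1,\qquad\int_0^\tau\|\nabla b_t\|_\infty\dd t\le1 .
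\end{equation}
Step 5 shows that this holds up to a fixed time. We use repeatedly that $|\{\rho_t>v\}|\le\min(|\Omega|,1/v)$, and that $\nabla\rho=0$ a.e.\ on each level set.

\medskip\noindent\emph{Step 1: level sets.} Let
\[
\Sigma(r)=-\int_v^{2v}\min(r,w)\frac{\mathrm dw}w,\qquad G(r)=\min\{(r-v)_+,v\}.
\]
Then $r\Sigma''(r)=G'(r)=\mathbf 1_{(v,2v)}(r)$ and $|\Sigma|+G\le C\min(r,v)$. Test \eqref{reg} with $\Sigma'(\rho)$ and discard the $\delta$-term, which has a good sign. We get
\begin{equation}\label{Dv}
\kappa mD_v\le C\min(v,1)+\Big|\int_I\int_\Omega\nabla G(\rho)\cdot b\Big| .
\end{equation}
In the periodic case, integration by parts and \eqref{boot} give $D_v\le C\min(v,1)$. In the no-flux case $\|b\|_\infty\le C$, because $\beta\ge1$. The boundary term is then at most $Cv$, and for now we obtain $D_v\le Cv$.

Next apply Nash's inequality $\|g\|_2^{2+4/d}\le C\|g\|_{H^1(\Omega)}^2\|g\|_1^{4/d}$ to $g=G(\rho_t)$. Since $\|g\|_1\le v^{-1/2}\|g\|_2$, it gives $\|g\|_2^2\le Cv^{-2/d}\|\nabla g\|_2^2$ for $v$ larger than a constant $v_0$. As $g=v$ on $\{\rho_t>2v\}$, we deduce
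\begin{equation}\label{Av}
A_{2v}\le Cv^{-m-2/d}D_v\qquad(v\ge v_0).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Qv}
Q_v:=\int_I\int_{\{v<\rho_t<2v\}}|\nabla\rho|\le C(v^{2-m}D_vA_v)^{1/2}.
\end{equation}
In the no-flux case, \eqref{Dv} also gives $D_{2v}\le C+CQ_{2v}$. With \eqref{Av} and \eqref{Qv}, this yields $D_{2v}\le C+Cv^{-2q}D_v$ for $v\ge v_0$. Since $q>0$, we may enlarge $v_0$ so that $D_{2v}\le C+\frac12D_v$. Induction from the range $v\le2v_0$ shows that $D_v\le C$. Thus \eqref{levels} holds in both cases.

\medskip\noindent\emph{Step 2: the splitting.} We have $\rho_j^\flat\le\eps_j+(\rho-M_j)_+$. Therefore
\[
\int_I\|\rho_j^\flat\|_1\dd t\le|\Omega|\eps_j+\int_{M_j}^\infty A_v\dd v\le C\eps_j+CM_j^{1-m-2/d}\le C\lambda_j^{\beta_c-2}.
\]
The integral $\int_IJ_j$ is at most $C\sum v^{1-m}D_v$, where $v$ runs over the powers of two in $[\eps_j/4,2M_j]$. There are at most $C(1+j)$ terms, and each is at most $C\lambda_j^{\beta_c}$ by \eqref{key}. This proves \eqref{split}. Similarly,
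\[
\int_I\Big(\int_{\{v<\rho_t<2v\}}|\nabla\rho|\Big)^2\dd t\le Cv^{2-m}D_v\min(1,1/v)\le C\min(v^{3-m},v^{1-m}).
\]
If $1<m<3$, the square roots of these bounds are summable over $v\in2^{\mathbb Z}$. This gives \eqref{BV}.

In the next two steps we find a nondecreasing function $\omega$ on $(0,1]$, depending only on the fixed parameters, such that $\omega(0+)=0$ and
\begin{equation}\label{omega}
\int_0^\tau\|\nabla^2(U*\rho_t)\|_\infty\dd t\le\omega(\tau)\|U\|_{\beta,\infty}.
\end{equation}
A sufficient condition is
\begin{equation}\label{besov}
\int_I\|\varphi_j*\rho_j^\sharp\|_1\dd t\le C(1+j)\lambda_j^{\beta_c-2}\qquad(j\ge1).
\end{equation}
Indeed, by \eqref{LP1}, \eqref{split} and $\|\varphi_j*\rho_t\|_1\le C$, we may then take
\[
\omega(\tau)=C\sum_j\lambda_j^{2-\beta}\min\{\tau,(1+j)\lambda_j^{\beta_c-2}\}.
\]
Since $\beta>\beta_c$, this is finite and tends to zero by dominated convergence.

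\medskip\noindent\emph{Step 3: the no-flux case.} By \eqref{Qv} and \eqref{levels}, $Q_v\le Cv^{(3-m)/2}$ for $v\le1$ and $Q_v\le Cv^{-q}$ for $v\ge1$. Since $A_v\le\tau|\Omega|$, we also have $Q_v\le Cv^{1-m/2}\tau^{1/2}$.

If $m<3$, dominated convergence shows that
\[
\int_I\|\rho_t\|_{BV}\dd t\le C\tau+C\sum_{v\in2^{\mathbb Z}}Q_v
\]
is bounded and tends to zero with $\tau$, uniformly in the solution. Then \eqref{omega} follows from $\|\nabla^2(U*\rho_t)\|_\infty\le C\|\nabla U\|_\infty\|\rho_t\|_{BV}$.

If $m\ge3$, we sum only over $v\ge\eps_j/4$ and obtain
\[
\int_I\|\varphi_j*\rho_j^\sharp\|_1\dd t\le C\lambda_j^{-1}\int_I\|\rho_j^\sharp\|_{BV}\dd t\le C(1+j)\lambda_j^{-1}\eps_j^{(3-m)/2}.
\]
Here $\eps_j=\lambda_j^{-2/(m-1)}$, so $\lambda_j^{-1}\eps_j^{(3-m)/2}=\lambda_j^{\beta_c-2}$. This is \eqref{besov}.

\medskip\noindent\emph{Step 4: the periodic case.} Now $\delta=0$, and \eqref{besov} may ask for almost two derivatives. The idea, taken from the kinetic formulation, is that the level $v$ evolves like a heat flow with diffusivity $P'(v)$.

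Fix $j\ge1$ and write $\lambda=\lambda_j$, $\psi=\psi_j$. The kernel $k_\theta=e^{\theta\Delta}\varphi_j$ satisfies, in $L^1(\R^d)$,
\begin{equation}\label{heat}
\|k_\theta\|_1+\||z|\nabla k_\theta\|_1+\theta\|\Delta k_\theta\|_1\le Ce^{-c\theta\lambda^2}.
\end{equation}
To see this, rescale to $\lambda=1$. The Fourier transform is then supported in a fixed annulus, and each of its derivatives decays exponentially in $\theta$.

For $0\le s\le t$ define, omitting the dependence on $t-s$,
\[
\Gamma(z,r)=\int_0^r\psi(v)k_{(t-s)P'(v)}(z)\dd v,\qquad\Xi(z,r)=\int_0^r\psi(v)P'(v)k_{(t-s)P'(v)}(z)\dd v,
\]
and put
\[
Z^t(s,x)=\int_{\R^d}\Gamma(x-y,\rho_s(y))\dd y .
\]
Then $Z^t(t,\cdot)=\varphi_j*\rho_j^\sharp(t)$. Also $\partial_s\Gamma=-\Delta_z\Xi$ and $\Xi_r=P'\Gamma_r$. Evaluate these functions at $(x-y,\rho_s(y))$, and let $\nabla_y$ denote the total derivative. The chain rule gives
\begin{align*}
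\partial_s\Gamma+\Gamma_r\Delta P(\rho)&=\nabla_y\cdot\big[\nabla_z\Xi+\Gamma_r\nabla P(\rho)\big]-\Gamma_{rr}P'(\rho)|\nabla\rho|^2,\\
\Gamma_r\nabla\cdot(\rho b)&=\nabla_y\cdot[\Gamma b]+b\cdot\nabla_z\Gamma+(\rho\Gamma_r-\Gamma)\nabla\cdot b .
\end{align*}
Integrating in $y$, we find $\partial_sZ^t-b\cdot\nabla Z^t=R^t$, where
\[
R^t(s,x)=\int_{\R^d}\Big[-\Gamma_{rr}P'(\rho)|\nabla\rho|^2+(\rho\Gamma_r-\Gamma)\nabla\cdot b(y)+(b(y)-b(x))\cdot\nabla_z\Gamma\Big]\dd y .
\]
The $L^1$ estimate for this transport equation, with \eqref{boot}, gives for $t\le\tau$
\begin{equation}\label{transport}
\|\varphi_j*\rho_j^\sharp(t)\|_1\le C\|Z^t(0)\|_1+C\int_0^t\|R^t(s)\|_1\dd s .
\end{equation}

The two derivatives are gained by integrating in $t$. With $\theta=(t-s)P'(r)$, we have
\[
\Gamma_{rr}=\psi'(r)k_\theta+(m-1)r^{-1}\psi(r)\,\theta\Delta k_\theta .
\]
So \eqref{heat} yields, with norms taken in $z$,
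\begin{align*}
\int_s^\infty P'(r)\|\Gamma_{rr}\|_1\dd t&\le C\lambda^{-2}r^{-1}\mathbf 1_{[\eps_j/2,\,2M_j]}(r),\\
\int_s^\infty\big(\|\Gamma\|_1+r\|\Gamma_r\|_1+\||z|\nabla_z\Gamma\|_1\big)\dd t&\le C\lambda^{-2}N(r),
\end{align*}
where $N(r)=\int_0^r\psi(v)v^{1-m}\dd v+\psi(r)r^{2-m}$. By \eqref{key}, for every $s$,
\[
\int_\Omega N(\rho_s)\le\int\psi(v)v^{1-m}|\{\rho_s>v\}|\dd v+C\lambda^{\beta_c}\int_\Omega(1+\rho_s)\le C(1+j)\lambda^{\beta_c}.
\]
Integrate \eqref{transport} over $t\in I$. Use Fubini's theorem and $|b(y)-b(x)|\le\|\nabla b\|_\infty|x-y|$. We obtain
\[
\int_I\|\varphi_j*\rho_j^\sharp\|_1\dd t\le C\lambda^{-2}\Big(\int_IJ_j\dd s+(1+j)\lambda^{\beta_c}\Big(1+\int_I\|\nabla b_s\|_\infty\dd s\Big)\Big).
\]
By \eqref{split} and \eqref{boot}, this proves \eqref{besov}.

\medskip\noindent\emph{Step 5: closing the argument.} By \eqref{omega} with $U=W$, assumption \eqref{boot} implies
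\[
\int_0^\tau\|\nabla b_t\|_\infty\dd t\le C(\tau+\omega(\tau)).
\]
Choose $\tau_*\le1$ such that the right side is at most $\frac12$ for $\tau\le\tau_*$. The left side is continuous in $\tau$ and vanishes at $0$, so it cannot reach $1$ on $[0,\tau_*]$. Hence \eqref{boot} holds for $\tau=\tau_*$, and so do all the estimates above.\qed

\subsection{Proof of Proposition \ref{prop:lip}}\label{app:lip}
Take a smooth curve of smooth positive initial densities, indexed by $s\in[0,1]$. Let $\rho$ be the corresponding family of regular solutions, and let $u=\partial_s\rho$. Let $\phi$ solve $-\nabla\cdot(\rho\nabla\phi)=u$, with $\partial_\nu\phi=0$ if there is a boundary. For fixed $s$, put
\[
E(t)=\int_\Omega\rho|\nabla\phi|^2,\qquad\mathcal D(t)=\int_\Omega P(\rho)(\Delta\phi)^2 .
\]

\noindent\emph{Step 1: the Hessian.} We follow \cite{OW}. The expression $E=2\int\phi u-\int\rho|\nabla\phi|^2$ is stationary in $\phi$. Since $F\cdot\nu=\partial_sF\cdot\nu=0$,
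\[
\tfrac12E'=-\int\nabla\phi\cdot\partial_sF+\tfrac12\int F\cdot\nabla|\nabla\phi|^2 .
\]
Let $P_\delta(r)=P(r)+\delta r$, so that $\partial_sF=\nabla(P_\delta'(\rho)u)+ub+\rho\nabla W*u$. Integration by parts gives
\begin{align*}
-\int\nabla\phi\cdot\nabla(P_\delta'u)&=\int P_\delta\nabla\phi\cdot\nabla\Delta\phi-(m-1)\mathcal D,\\
\tfrac12\int\nabla P_\delta\cdot\nabla|\nabla\phi|^2&=-\int P_\delta\big(|\nabla^2\phi|^2+\nabla\phi\cdot\nabla\Delta\phi\big)+\tfrac12\int_{\partial\Omega}P_\delta\,\partial_\nu|\nabla\phi|^2,\\
-\int u\,b\cdot\nabla\phi+\tfrac12\int\rho\,b\cdot\nabla|\nabla\phi|^2&=-\int\rho\,\nabla\phi\cdot(\nabla b)\nabla\phi,\\
-\int\rho\nabla\phi\cdot\nabla W*u&=-\int u\,(W*u).
\end{align*}
The boundary integral is nonpositive, since $\Omega$ is convex and $\partial_\nu\phi=0$. Using $|\nabla^2\phi|^2\ge(\Delta\phi)^2/d$, we arrive at
\begin{equation}\label{Eprime}
\tfrac12E'\le-q\mathcal D+\|\nabla b\|_\infty E+\Big|\int u\,(W*u)\Big| .
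\end{equation}

\noindent\emph{Step 2: absorbing the interaction.} For each $j$,
\[
-u=\nabla\cdot(\rho_j^\flat\nabla\phi)+\nabla\rho_j^\sharp\cdot\nabla\phi+\rho_j^\sharp\Delta\phi .
\]
In the no-flux case this remains true in distributions after extension by zero, because $\partial_\nu\phi=0$. The Cauchy--Schwarz inequality gives
\[
\|\rho_j^\flat\nabla\phi\|_1^2\le\|\rho_j^\flat\|_1E,\qquad\|\nabla\rho_j^\sharp\cdot\nabla\phi\|_1^2\le J_jE,\qquad\|\rho_j^\sharp\Delta\phi\|_1^2\le\mathcal D\int\frac{(\rho_j^\sharp)^2}{P(\rho)} .
\]
The last integrand vanishes where $\rho\le\eps_j/2$. Elsewhere it is at most $C\min(\rho,2M_j)^{2-m}$, which is at most $C\lambda_j^{\beta_c}(1+\rho)$ by \eqref{key}. Therefore
\[
\|\tilde\varphi_j*u\|_1^2\le C\big(\lambda_j^2\|\rho_j^\flat\|_1+J_j\big)E+C\lambda_j^{\beta_c}\mathcal D .
\]
Insert this in \eqref{LP2} for $j>j_0$. For $j\le j_0$ use the direct bound $\|\tilde\varphi_j*u\|_1^2\le C\lambda_j^2E$. The resulting coefficient of $\mathcal D$ is $C\sum_{j>j_0}\lambda_j^{\beta_c-\beta}$. We fix $j_0$ so that it is at most $q$. Then \eqref{Eprime} becomes $E'\le gE$, with
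\[
g(t)=C+2\|\nabla b_t\|_\infty+C\sum_j\lambda_j^{-\beta}\big(\lambda_j^2\|\rho_j^\flat\|_1+J_j\big).
\]
By \eqref{split}, \eqref{hess} and $\beta>\beta_c$, we have $\int_Ig\le C$ on every interval of length $\tau_*$. Hence $E(t)\le Ce^{Ct}E(0)$ for every $s$.

\medskip\noindent\emph{Step 3: from curves to distances.} By the Benamou--Brenier formula, the squared distance between the endpoints of the curve at time $t$ is at most
\[
\int_0^1E(t)\dd s\le Ce^{Ct}\int_0^1E(0)\dd s .
\]
Given $\mu^0,\mu^1\in\Prob$, take the geodesic between them together with its flux. In the no-flux case, contract both slightly towards an interior point of $\Omega$. Extend the curve by constants in $s$, mollify in $(s,x)$, and rescale $s$ back to $[0,1]$. Finally, mix in a small multiple of the uniform density.

The action is convex, so this produces smooth positive curves with action at most $d_2^2(\mu^0,\mu^1)+o(1)$. Their endpoints tend to $\mu^0,\mu^1$, and their fluxes vanish near $\partial\Omega$. Among such fluxes with a given divergence, none has smaller action than $\rho\nabla\phi$. Thus $\int_0^1E(0)\dd s\le d_2^2(\mu^0,\mu^1)+o(1)$. Since $S_t$ is continuous, the claim follows.\qed

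\section{Existence of solutions}\label{app:exist}
We prove Theorem \ref{main}(i), writing $(W,V)$ for the admissible pair. Constants may now depend on $T$. Let $\rho^n$ be regular solutions with mollified potentials $(W^n,V^n)$ and $\delta_n\to0$, whose initial data converge to the given measure. Proposition \ref{prop:reg} applies uniformly in $n$.

By \eqref{levels}, $P(\rho^n)$ and $\rho^n$ are bounded in $L^r((0,T)\times\Omega)$ for some $r\in(1,2]$. By \eqref{hess} and the inequality
\begin{equation}\label{landau}
\|\nabla g\|_\infty^2\le C\|g\|_\infty\|\nabla^2g\|_\infty,
\end{equation}
the drifts $b^n$ are bounded in $L^2(0,T;L^\infty)$. For smooth $\zeta$ with $\partial_\nu\zeta=0$, it follows that
\[
\frac{\mathrm d}{\mathrm dt}\int\zeta\rho^n=\int P_{\delta_n}(\rho^n)\Delta\zeta-\int\rho^nb^n\cdot\nabla\zeta
\]
is bounded in $L^r(0,T)$. These $\zeta$ are dense in $C(\overline\Omega)$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C([0,T],\Prob)$ to a curve $\rho$.

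By \eqref{split}, $(\rho^n)_j^\flat$ is uniformly small in $L^1((0,T)\times\Omega)$ for large $j$. For fixed $j$, $(\rho^n)_j^\sharp$ is bounded in $L^1(0,T;\W^{1,1}(\Omega))$. So spatial mollifications approximate $\rho^n$ in $L^1((0,T)\times\Omega)$, uniformly in $n$. It follows that $\rho^n\to\rho$ in this space, and then $P_{\delta_n}(\rho^n)\to P(\rho)$ by the $L^r$ bound. The estimates \eqref{hess} and \eqref{BV} pass to the limit by lower semicontinuity. Since $W^n*\rho^n\to W*\rho$ uniformly, \eqref{landau} gives $b^n\to\nabla(V+W*\rho)$ in $L^2(0,T;L^\infty)$.

Let $\rho^n\xi^n=\nabla P_{\delta_n}(\rho^n)$ and $e_n(t)=\int(H(\rho^n)+\delta_n\rho^n\log\rho^n)$. Then
\[
e_n'\le-\tfrac12\|\xi^n\|_{L^2(\rho^n)}^2+\tfrac12\|b^n\|_\infty^2 .
\]
The functions $e_n$ are bounded below, and $\int_0^Te_n\le C$ by the $L^r$ bound. For $\tau\in(0,T)$ there is therefore a time before $\tau$ at which $e_n\le C/\tau$. Integrating from that time gives $\int_\tau^T\|\xi^n\|_{L^2(\rho^n)}^2\dd t\le C/\tau$.

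A limit of fluxes with bounded action is absolutely continuous with respect to the limit measure, and the action is lower semicontinuous \cite[Theorem 5.4.4]{AGS}. Along a subsequence, $\rho^n\xi^n$ thus converges weakly to $\rho\xi$ as measures on $(\tau,T)\times\overline\Omega$, with $\int_\tau^T\|\xi\|_{L^2(\rho)}^2\dd t\le C/\tau$ for every $\tau$. The convergence of $P_{\delta_n}(\rho^n)$ identifies $\rho\xi=\nabla P(\rho)$. We can now pass to the limit in the weak formulation, and $\rho$ satisfies Definition \ref{def:sol}.\qed

\end{document}
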